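\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dec}{\operatorname{dec}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Preventing Model Collapse via Reference-Free Filters:\\
The $\log\log t$ Law for Gaussian Means\\ and the $\log^* t$ Limit for Regular Continuous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data filter can prevent model collapse by pulling each generation toward a stored reference parameter. We determine how many samples are needed when no reference is available and only the current model survives. At generation $t$ the filter sees that model, $N_t$ samples from it and public randomness. It passes a prescribed number of the samples to a learner that it can evaluate exactly. We prove that constant sample size always fails: in any family whose members share a common component, every such filter and learner forget the true parameter if $\limsup N_t/\log^*t<1$. This order is attained in regular non-atomic models, including Gaussians with unknown mean and covariance, after an arbitrarily small change to the learner. With the learner unchanged, $O(\log\log t)$ samples suffice in these models, provided distinct training sets almost surely give distinct fits. For a Gaussian mean in $[0,1]^p$ fitted by averaging, we find the sharp law. Accuracy $\delta$ at each of $t$ generations, at a fixed confidence above $3/4$, costs
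\[
(1+o(1))\big(\log_2\log t+p\log_2(1/\delta)\big)
\]
samples per generation. The lower bounds come from Ramsey theory. The filters store their target in the low-order digits of the model they train.
\end{abstract}

\section{Introduction}

\subsection{The Challenge of Filtering without a Reference}

A generative model that is repeatedly refitted to its own samples loses the distribution it started from \cite{shumailov}. Han et al.\ \cite{han} propose to stop this \textbf{model collapse} with a filter. The filter selects part of each synthetic batch so that the estimation error contracts, with the aim of keeping the sample size constant.

Their contraction is measured against a reference parameter $\theta_{\rm good}$. They list the possible absence of this reference as a limitation. It is a substantial one, because a stored reference is already a copy of the information that collapse destroys. We therefore ask:
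\begin{quote}
\emph{Can selection alone prevent collapse at constant sample size? If not, how slowly may the sample size grow?}
\end{quote}

\subsection{Foundations: Models, Learners, and Filters}

\begin{itemize}
\item \textbf{Model}: a family $\{\PP_\theta:\theta\in\Theta\}$ with true parameter $\theta^*$.
\item \textbf{Learner}: a map $\M$ from training sets to $\Theta$. It does not see the previous model.
\item \textbf{Workflow}: at generation $t=0,1,\dots$,
\begin{enumerate}
\item draw $N_t$ independent candidates $X_1,\dots,X_{N_t}$ from $\PP_{\theta_t}$;
\item let the filter choose a set $S$ of $k_t$ indices;
\item set $\theta_{t+1}=\M(X_S)$ and discard everything else.
\end{enumerate}
\end{itemize}
The sample size $N_t$ counts all candidates, including the rejected ones.

\subsection{The Prevailing Solutions: More Data or Outside Information}

Xu, He and Cheng \cite{xu} describe unfiltered training as a random walk. For the Gaussian sample mean its variance is $\sum_t1/N_t$, so superlinear growth is needed. Chazelle and Wang \cite{chazelle} had earlier used growing sample sizes to sustain iterated Bayesian learning.

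Other guarantees rely on information from outside the loop. This may be fresh real data, even in vanishing proportion \cite{turgeman}. It may also be a verifier with a fixed knowledge center \cite{yi}, a scoring model trained on the original data \cite{fu}, or the reference of \cite{han}. A narrow reference can itself accelerate collapse \cite{qiao}. Filters that use only the current model \cite{gambetta} or only the generated text \cite{mitchell} help in experiments. We know of no earlier determination of the sample growth that filters with so little information require.

\subsection{Our Approach: Storing the Target in the Model}

Pulling the walk toward the nearest point of a grid is not enough. With probability exponentially small in $N_t$, all candidates fall far to one side, and every subset moves the model away. To get below logarithmic growth, the filter must still know where to return after such an accident.

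A batch has exponentially many subsets, and their fits differ in their low-order digits. The filter can choose a fit whose digits name the target, wherever that fit lies. The next filter reads the name and steers back. The chance that no subset carries the right name is \emph{doubly} exponentially small.

This chance can never be zero. Any way of reading names colors the subsets of a batch, and Ramsey's theorem produces batches whose subsets all have one color. On such a batch the filter has no choice.

The ingredients have earlier sources. Searching for a sample with a prescribed hash is the steganographic method of Hopper, Langford and von Ahn \cite{hopper}. Ma et al.\ \cite{ma} analyze one round of subset selection for a Gaussian mean by a teacher who knows $\theta^*$. Their second-moment method, which we also use, is familiar from random partitioning \cite{kklo}. Alon and Feldheim \cite{alon} use Ramsey theory to show that finite-valued sliding-window functions of independent variables have constant runs with a positive probability, which can be tower-small. The iterated logarithm arises in a related way in distributed coloring \cite{cole,linial}, and we use the Cole--Vishkin coloring directly.

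\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{A universal obstruction.} In families with a common component and with prescribed training sizes, every learner and reference-free filter collapse below $\log^*t$ samples (Theorem~\ref{thm:collapse}).
\item \textbf{Filters for regular models.} Growth $O(\log\log t)$ suffices for learners without ties. For non-atomic data, $O(\log^*t)$ suffices for learners that memorize their training set (Theorem~\ref{thm:regular}).
\item \textbf{A sharp law.} For the Gaussian sample mean we determine the cost jointly in time and accuracy, with the leading constant (Theorem~\ref{thm:gauss}).
\item \textbf{A reduction.} If the learner has no ties and the training sets are large enough, any filter with a finite stored reference can be simulated without it from twice as many candidates (Theorem~\ref{thm:remove}).
\end{itemize}

\begin{table}[h]
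\centering
\begin{tabular}{llll}
\toprule
Filter sees & Learner & Sample growth & Source\\
\midrule
(no filter) & sample mean & $\sum 1/N_t<\infty$ & \cite{xu}\\
candidates only & any & cannot be $o(\log t)$ & Theorem~\ref{thm:collapse}\\
candidates and current model & sample mean & $(1+o(1))\log_2\log t$ & Theorem~\ref{thm:gauss}\\
candidates and current model & best possible & $\Theta(\log^*t)$ & Theorems~\ref{thm:collapse}, \ref{thm:regular}\\
candidates and a reference & sample mean & constant & \cite{yi}, Remark~\ref{rem:ref}\\
\bottomrule
\end{tabular}
\caption{The cost of keeping a Gaussian mean at fixed accuracy and confidence forever.}
\end{table}

\section{Mathematical Modeling and Deduction}

\subsection{Mathematical Modeling}

Throughout, the sample space is standard Borel, $\Theta\subset\R^p$ is open, and $\theta\mapsto\PP_\theta$ is continuous in total variation. All maps are measurable. We write $\log$ for the natural logarithm. The iterated logarithm $\log^*x$ counts the applications of $\log_2$ needed to bring $x$ to at most $1$.

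The sizes $1\le k_t\le N_t$ are fixed in advance, and retained points keep the order in which they were generated. All randomness of the filter and learner is collected in a public seed $\omega$. The seed is independent of $\theta^*$ and of the sampling noise. In our lower bounds the learner may depend on $t$ and $\omega$. In our constructions it is a fixed deterministic map.

\begin{definition}
A filter is \emph{reference-free} if, for each $t\ge1$, its choice is $S=g_t(\theta_t,X_1,\dots,X_{N_t},\omega)$, where $g_t$ does not depend on $\theta^*$. Its choice at generation $0$ is unrestricted.
\end{definition}

We start at $\theta_0=\theta^*$ to isolate the error caused by recursion. If $\theta_0$ is estimated from real data, our upper bounds apply around $\theta_0$ and the two errors add.

\begin{definition}
Let $\rho$ be a metric on $\Theta$, Euclidean unless specified. The workflow is \emph{$(\delta,\eta)$-stable on $\Theta_0$ up to $T$} if
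\[
\PP\big(\rho(\theta_t,\theta^*)>\delta\big)\le\eta\qquad\text{for every }\theta^*\in\Theta_0\text{ and every }t\le T.
\]
It is \emph{stable forever} if this holds for all $T$.
\end{definition}

\textbf{For the lower bounds, different models must be able to produce the same data.}

\begin{assumption}[Overlap]\label{as:overlap}
There are a Borel set $\cC\subset\Theta$, a probability measure $\nu$ and $\alpha>0$ such that $\PP_\theta\ge\alpha\nu$ for all $\theta\in\cC$.
\end{assumption}

\begin{assumption}[Additive learner]\label{as:additive}
The learner depends on its training set only through the average of a statistic $\varphi$ with values in $\R^q$. The law of $\varphi$ under $\nu$ dominates a positive multiple of Lebesgue measure on some cube.
\end{assumption}

\begin{remark}
In an exponential family, Assumption~\ref{as:overlap} holds on every compact subset of the interior of the natural parameter space. Take $\nu$ proportional to the infimum of the densities. Assumption~\ref{as:additive} covers the Gaussian sample mean and every function of it, biased or not.
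\end{remark}

\textbf{For the constructions, the learner must fluctuate in every direction at the usual scale.}

\begin{assumption}[Regularity]\label{as:regular}
The metric $\rho$ is geodesic and induces the usual topology. The fit $\widehat\theta_k$ to $k$ independent samples from $\PP_\theta$ satisfies:
\begin{enumerate}
\item $\limsup_{k}\sup_\theta\E_\theta\exp\big(2\sqrt k\,\rho(\widehat\theta_k,\theta)\big)<\infty$;
\item for all $R,r>0$, $\displaystyle\liminf_k\inf_{\rho(\theta,\theta')\le R/\sqrt k}\PP_\theta\big(\rho(\widehat\theta_k,\theta')\le r/\sqrt k\big)>0$.
\end{enumerate}
\end{assumption}

A bias of the same order as the standard error is allowed. Section~\ref{sec:examples} gives examples.

\begin{definition}
A learner is \emph{tie-free} at size $k$ if, under every $\PP_\theta$, distinct $k$-subsets of a batch almost surely have distinct fits. It is \emph{memorizing} if, given $k$, the set of training points can be recovered from the fit.
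\end{definition}

\subsection{Main Theoretical Results}

The first theorem says that, below the stated rates, the model eventually locates the truth no better than a guess does.

\begin{theorem}[Collapse]\label{thm:collapse}
Suppose Assumption~\ref{as:overlap} holds and the filter is reference-free. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] $\limsup N_t/\log^*t<1$;
\item[(b)] Assumption~\ref{as:additive} holds and $\limsup N_t/\log_2\log t<1$;
\item[(c)] Assumption~\ref{as:additive} holds and $N_t$ is bounded, where now the filter may choose a nonempty subset of any size;
\item[(d)] $N_t=o(\log t)$, and either the filter ignores $\theta_t$ or $\nu$ has an atom.
\end{enumerate}
Then for any true parameters $\theta^*_1,\dots,\theta^*_K$ and any disjoint Borel sets $D_1,\dots,D_K\subset\cC$,
\[
\limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\frac1K\sum_{j=1}^K\PP\big(\theta_t\in D_j\mid\theta^*=\theta_j^*\big)\le\frac1K .
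\]
\end{theorem}

Taking the $D_j$ to be balls around the $\theta_j^*$ shows that \textbf{a constant sample size cannot prevent collapse without a reference}. Part (a) assumes nothing about the learner, and the next theorem shows that its order is correct.

\begin{theorem}[Prevention]\label{thm:regular}
Suppose Assumption~\ref{as:regular} holds. Let $\Theta_0\subset\Theta$ be compact, $\delta>0$ and $\eta\in(0,1)$. In each of the following cases there is a reference-free filter that is $(\delta,\eta)$-stable on $\Theta_0$ forever, with the stated sample size.
\begin{enumerate}
\item[(a)] If the learner is tie-free at all large sizes, then $N_t=O(\log\log t)$.
\item[(b)] If the learner is memorizing and every $\PP_\theta$ is non-atomic, then $N_t=O(\log^*t)$.
\end{enumerate}
Moreover, there is always a memorizing learner $\M^\dagger$ that satisfies Assumption~\ref{as:regular} and has $\rho(\M^\dagger,\M)\le2^{-k}$ on every training set of size $k$. The implied constants depend on the model, the learner, $\Theta_0$, $\delta$ and $\eta$.
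\end{theorem}

\subsection{The Estimation of the Critical Rate}

For Gaussian means the upper and lower bounds agree in the leading constant. Put
\[
L_t=\log_2\log(t+3)+p\log_2(1/\delta).
\]

\begin{theorem}[Sharp law]\label{thm:gauss}
Let $\PP_\theta=\mathcal N(\theta,I_p)$, $\Theta=\R^p$, $\Theta_0=[0,1]^p$ and $\eta\in(0,1/4)$. There is $C=C(p,\eta)$ such that the following hold for every $\delta\in(0,1/10]$.
\begin{enumerate}
\item[(a)] With the sample mean as learner, some reference-free filter that keeps half of each batch is $(\delta,\eta)$-stable forever with
\[
N_t\le L_t+\log_2L_t+C.
\]
\item[(b)] Let the learner be any function of the sample mean, $t$ and $\omega$. Every reference-free filter that is $(\delta,\eta)$-stable up to $T\ge1$ has
\[
\max_{t\le T}N_t\ge L_T-(2+p/2)\log_2L_T-C.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:ref}
The proof of (a) also shows that a filter with a stored reference is stable forever at the constant size $N_0$. To leading order, the missing reference therefore costs an additive $\log_2\log t$ samples.
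\end{remark}

\subsection{The Combination with Earlier Filters}

A \emph{filter with memory} holds a string $a_t\in\{0,1\}^{b_t}$, and $a_0$ may depend on $\theta^*$. Given $\theta_t$, $a_t$ and the candidates, it draws the pair $(S,a_{t+1})$ from a prescribed kernel. The string can hold a quantized reference and network weights that change each generation, as in \cite{han}.

\begin{theorem}[Removing the reference]\label{thm:remove}
Consider a filter with memory that selects $k_t$ of $N_t$ candidates for a learner that is tie-free at each size $k_t$. Let $\Theta_0$ be compact and $\eta\in(0,1)$. Suppose the integers $N'_t$ satisfy
\[
(N'_t/N_t)^{k_t}\ge m_t:=\Big\lceil 2^{b_{t+1}}\log\frac{4(t+1)^2}{\eta}\Big\rceil .
\]
Then there is a reference-free filter that selects $k_t$ of $N'_t$ candidates and is given $a_0$ only at generation $0$, with the following property. For every $\theta_0\in\Theta_0$ and every $a_0$, the laws of the entire trajectory $(\theta_t)_{t\ge0}$ under the two filters are within $\eta$ in total variation.
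\end{theorem}

Doubling the batch thus suffices when $k_t\ge b_{t+1}+\log_2\log(t+3)+O_\eta(1)$. The probability of any event concerning the trajectory then changes by at most $\eta$. Neither regularity nor unbiasedness is needed.

\begin{remark}
The convergence theorem of \cite{han} assumes that the estimation noise tends to zero. For selection filters this cannot be replaced by a constant sample size, even with a reference. Indeed, for the Gaussian sample mean and $N$ candidates, a union bound over subsets gives $\PP(\|\theta_t-\theta^*\|\le\delta)\le2^NN^{p/2}\delta^p$ for all $t\ge1$. This is why we fix an accuracy $\delta$.
\end{remark}

\section{Filter Design}

\subsection{Problem Statement}

Each filter must read a message from the current model, write a message into the next model, and steer. It has only the choice of a subset with which to write and steer.

A \emph{hash at resolution $s$} assigns independent, identically distributed labels to the half-open cells of the grid of side $s$. A point receives the label of its cell. The hashes $h_1,h_2,\dots$ below are independent and are part of the public seed. A \emph{collision} occurs when two of the points hashed in one writing step share a cell.

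\subsection{The Anchored Filter for Gaussian Means}\label{sec:anchored}

Fix a maximal $\delta/4$-separated subset of $[0,1]^p$, and call its $K\le C\delta^{-p}$ points \emph{anchors}. The hash $h_t$ gives a cell the blank label with probability $1/2$, and the name of each anchor with probability $1/(2K)$. Define
\[
\dec_t(y)=\begin{cases}h_t(y)&\text{if $h_t(y)$ is an anchor},\\ \text{the anchor nearest to }y&\text{if $h_t(y)$ is blank}.\end{cases}
\]
Let $\dec_0(y)$ be the anchor nearest to $y$.

\medskip\noindent\textbf{Procedure at generation $t$.}
\begin{enumerate}
\item \textbf{Read} the anchor $a=\dec_t(\theta_t)$.
\item \textbf{Fit} the mean $Y_S$ of each subset of size $N_t/2$. Call $S$ \emph{admissible} if $\dec_{t+1}(Y_S)=a$.
\item \textbf{Select} the admissible $S$ that minimizes $\|Y_S-a\|$. If there is none, select any subset.
\end{enumerate}
The blank label lets a fit close to the anchor identify it by position alone. This avoids paying the factor $\delta^{-p}$ twice, once for accuracy and once for the name.

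\subsection{The Menu Filter for Removing a Reference}\label{sec:menu}

Here $h_{t+1}$ has uniform labels in $\{0,1\}^{b_{t+1}}$.
\begin{enumerate}
\item \textbf{Read} $a_t=h_t(\theta_t)$, or use $a_0$ if $t=0$.
\item \textbf{Simulate.} Consider running the original filter on a uniformly random $N_t$-subset of the $N'_t$ candidates. Let $w$ be the resulting law of $S$, given the candidates.
\item \textbf{Build a menu} by systematic sampling \cite{madow}. Divide a circle of length $1$ into half-open arcs of lengths $w(S)$. For a uniform point $U$, let $S_j$ be the set whose arc contains $U+j/m_t$, for $1\le j\le m_t$. Draw $a'_j$ from the conditional law of the new memory given $S=S_j$.
\item \textbf{Select} the first $S_j$ with $h_{t+1}(\M(X_{S_j}))=a'_j$. If there is none, select $S_1$.
\end{enumerate}

\subsection{The Window Code for Memorizing Learners}\label{sec:window}

We use the following form of the coloring of \cite{cole}. Its proof is recalled in Appendix~\ref{app:regular}.

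\begin{lemma}\label{lem:cv}
For every $Q$ there are $\ell\le\log^*Q+O(1)$ and a map $\chi:\{0,\dots,Q-1\}^\ell\to\{0,1\}$ with the following property. In any sequence of $\ell+5$ distinct values, $\chi$ takes both values on the six windows of $\ell$ consecutive entries.
\end{lemma}

To write $b$ bits, take $k+5b$ candidates, where $k\ge b\ell$. Identify the sample space with a Borel subset of $\R$, hash each candidate to a uniform tag in $\{0,\dots,Q-1\}$, and sort by tag. Divide the first $b(\ell+5)$ candidates into $b$ consecutive groups. In group $i$, keep the first window on which $\chi$ equals the $i$th bit, or the first window if there is none. Keep all candidates outside the groups.

Exactly $k$ points remain. If the tags are distinct, the bits can be read from the retained set: sort it by tag and apply $\chi$ to the first $b$ blocks of length $\ell$.

\section{Worked Examples}\label{sec:examples}

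We report no simulations. This section checks the assumptions in three standard models of collapse. In all three, the data are non-atomic. Maximum likelihood is also tie-free at large sizes, because distinct subsets almost surely have different sums of sufficient statistics.

\subsection{Gaussian Mean}

Assumption~\ref{as:regular} is immediate because $\sqrt k(\widehat\theta_k-\theta)$ is standard normal. Assumption~\ref{as:additive} holds with $\varphi(x)=x$.

Suppose $\theta_0$ is the mean of $n\ge100$ real samples, projected onto the cube, and take $\delta=n^{-1/2}$. Theorem~\ref{thm:gauss} preserves the error $O_{\PP}(n^{-1/2})$, up to failure probability $\eta$, at every generation. It uses about $\frac p2\log_2n+\log_2\log t$ candidates.

\subsection{Gaussian Variance}

For $\mathcal N(0,v)$ take $\rho(v,v')=|\log v-\log v'|$. Then $\rho(\widehat v_k,v)$ has the law of $|\log(\chi_k^2/k)|$. For fixed $i$ and $c$, Stirling's formula shows that
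\begin{equation}\label{eq:chi}
\E(\chi^2_{k-i}/k)^{s}=\Big(\frac2k\Big)^{s}\frac{\Gamma((k-i)/2+s)}{\Gamma((k-i)/2)},\qquad s=\pm c\sqrt k,
\end{equation}
stays bounded as $k\to\infty$. This gives the first regularity condition, and the central limit theorem gives the second. Assumption~\ref{as:additive} holds with $\varphi(x)=x^2$. So the critical growth for maximum likelihood has order $\log\log t$.

\subsection{Gaussian Mean and Covariance}

Let $\rho$ be the Fisher--Rao metric. The affine group acts transitively by isometries, so $\rho$ is complete and geodesic. Maximum likelihood is equivariant, so it suffices to check Assumption~\ref{as:regular} at $\theta=(0,I)$. The second condition follows from the central limit theorem, since $\rho$ is comparable to Euclidean distance near that point.

For the first condition, Bartlett's decomposition gives $\widehat\Sigma=BB^\top$ with $B$ lower triangular. Here $kB_{ii}^2\sim\chi^2_{k-i}$ and $\sqrt kB_{ij}\sim\mathcal N(0,1)$ for $i>j$. These entries are independent of one another and of $\widehat\mu$. Factor $B$ column by column into scalings by $B_{ii}$ and shears by $B_{ij}$. Each factor lies in a one-parameter group of isometries, whose orbits have constant speed. The triangle inequality then gives
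\[
\rho(\widehat\theta_k,\theta)\le C\Big(\|\widehat\mu\|+\sum_i|\log B_{ii}|+\sum_{i>j}|B_{ij}|\Big).
\]
Independence and \eqref{eq:chi} give the exponential moment. Thus $O(\log\log t)$ candidates prevent both drift of the mean and collapse of the covariance under ordinary maximum likelihood.

\section{Discussion}

\subsection{Theoretical Implications}

The superlinear requirement of unfiltered training is far from the limit of a closed loop. Selection reduces it to $\log\log t$ in the models above, with no outside information. The remaining growth is forced by monochromatic batches.

Statistical accuracy also does not determine the threshold. The Gaussian sample mean needs $\log\log t$ samples, while a learner within $2^{-k}$ of it needs only $\log^*t$.

\subsection{Practical Applications}

At fixed $p,\delta,\eta$, the anchored filter computes $O(\log t\,\log\log t)$ means per generation. It hashes $O(\log t)$ binary digits after the point in each coordinate. Over the first $10^{100}$ generations, its schedule \eqref{eq:schedule} grows by at most ten candidates.

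Theorem~\ref{thm:remove} also bears on auditing. Under its hypotheses, erasing a curator's memory between rounds does not stop the curator from passing information to later rounds.

\subsection{Limitations}

\begin{enumerate}
\item Our filters need the current parameter and an exactly reproducible learner. Suppose fixed Gaussian noise, unseen by the filter, is added to the Gaussian sample mean. Batches inside a fixed cube then give \eqref{eq:dob} with $\varepsilon=e^{-O(N)}$, so growth $o(\log t)$ fails. It also fails for discrete data with overlap, by Theorem~\ref{thm:collapse}(d).
\item Stability holds at each generation, and a trajectory has rare excursions. These are unavoidable for the Gaussian sample mean when $N_t=o(\log t)$. From inside a fixed ball, all candidates fall beyond one side of it with probability $e^{-O(N_t)}$, which is not summable.
\item We study selection, not real-valued sample weights. Training sizes are prescribed, except in Theorem~\ref{thm:collapse}(c). Some such restriction is needed for arbitrary learners, which could read a message from the size itself.
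\item With unknown mean and covariance, Assumption~\ref{as:additive} fails for maximum likelihood's sufficient statistic. For that learner we locate the threshold only between $\log^*t$ and $\log\log t$.
\end{enumerate}

\section{Conclusion}

\subsection{Summary}

Under the overlap assumption, reference-free selection cannot prevent collapse at a constant prescribed sample size. In regular non-atomic models with overlap, the least growth over all learners has order $\log^*t$. For the Gaussian sample mean it is $(1+o(1))\log_2\log t$.

\subsection{Future Work}

It remains to find the sharp rate when the filter may choose the size of its subset, and the rate for maximum likelihood when the sufficient statistic has no density.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

Condition on $\omega$. From time $1$ on, $\theta_t$ is a Markov chain whose kernels $Q_t$ do not depend on $\theta^*$. Let $\mu_{t,j}$ be the law of $\theta_t$ when the truth is $\theta^*_j$. We first localize Dobrushin's contraction argument \cite{dobrushin}, since the chain may leave $\cC$.

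\begin{lemma}\label{lem:forget}
Suppose that for all $1\le t\le T$, all $\theta,\theta'\in\cC$ and all Borel sets $A$,
\begin{equation}\label{eq:dob}
Q_t(\theta,A)-Q_t(\theta',A)\le1-\varepsilon .
\end{equation}
Then $\frac1T\sum_{t=1}^T\sum_j\mu_{t,j}(D_j)\le1+K^2/(T\varepsilon)$.
\end{lemma}

\begin{proof}
Fix $i,j$. The positive and negative parts of $\mu_{t,i}-\mu_{t,j}$ have the same mass $\Delta_t\le1$. Let $r_t^{ij}$ be the smaller of their masses on $\cC$. From each part take a submeasure of mass $r_t^{ij}$ carried by $\cC$. By \eqref{eq:dob}, the images of these submeasures under $Q_t$ are at total variation distance at most $(1-\varepsilon)r_t^{ij}$. The remainders contribute at most $\Delta_t-r_t^{ij}$. Hence $\Delta_{t+1}\le\Delta_t-\varepsilon r_t^{ij}$, and so $\sum_{t\le T}r_t^{ij}\le1/\varepsilon$.

At time $t$, let $j$ maximize $\mu_{t,j}(\cC)$. Then $(\mu_{t,i}-\mu_{t,j})_+(\cC)=r_t^{ij}$ for every $i$. Therefore
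\[
\sum_i\mu_{t,i}(D_i)\le\sum_i\mu_{t,j}(D_i)+\sum_ir_t^{ij}\le1+\sum_{i,i'}r_t^{ii'} .
\]
Sum over $t$.
\end{proof}

The next lemma adapts the standard Cauchy--Schwarz count of combinatorial cubes; compare \cite{gowers}.

\begin{lemma}\label{lem:cube}
Let $Y_1,\dots,Y_N$ be independent, each with a law that dominates $c$ times Lebesgue measure on $[-1,2]^q$. Let $\lambda$ be the law of a sum of $N$ independent uniform points of $[0,1/N]^q$. Then for every Borel set $A$ and every $1\le k\le N$,
\[
\PP\Big(\sum_{i\in S}Y_i\in A\text{ for all }|S|=k\Big)\ge(cN^{-q})^N\lambda(A)^{2^N}.
\]
\end{lemma}

\begin{proof}
Let $U_i,U_i'$ be independent uniform points of $[0,1/N]^q$. Duplicating one variable at a time, and applying Cauchy--Schwarz each time, gives
\[
\E\prod_{S\subset\{1,\dots,N\}}1_A\Big(\sum_{i\in S}U_i+\sum_{i\notin S}U'_i\Big)\ge\lambda(A)^{2^N}.
\]
Set $W_i=U_i-U_i'+k^{-1}\sum_jU_j'$. When $|S|=k$, the argument of $1_A$ equals $\sum_{i\in S}W_i$. Given $U'$, the $W_i$ are independent and uniform on cubes of side $1/N$ inside $[-1,2]^q$. So $W$ has density at most $N^{qN}$, and the law of $Y$ dominates $(cN^{-q})^N$ times the law of $W$.
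\end{proof}

Fix $t$ and a Borel set $A\subset\Theta$, and write $N=N_t$ and $k=k_t$. Call a batch \emph{monochromatic} if the fits of all permitted subsets lie in $A$, or all lie outside $A$. Let $\pi$ be the probability of this event under $\nu^N$. For $\theta,\theta'\in\cC$, Assumption~\ref{as:overlap} gives
\[
Q_t(\theta,A^c)+Q_t(\theta',A)\ge\alpha^N\pi .
\]
In each case below we obtain \eqref{eq:dob} at time $t$ with a positive constant $\varepsilon_t=t^{-o(1)}$ that does not depend on $A$ or $\omega$. Then $T\min_{t\le T}\varepsilon_t\to\infty$. Lemma~\ref{lem:forget}, averaged over $\omega$, proves the theorem.

\medskip\noindent\textbf{Case (a).} Let $R_k$ be the least $R$ such that every two-coloring of the $k$-subsets of $\{1,\dots,R\}$ has a monochromatic $N$-set. Among $R_k$ independent samples from $\nu$, some $N$ form a monochromatic batch. Each subsequence of length $N$ has law $\nu^N$, so $\pi\ge R_k^{-N}$.

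We have $R_1\le2N$. The Erd\H{o}s--Rado recursion \cite{erdos,grs} implies $R_k\le2^{R_{k-1}^N}$ for $2\le k\le N$. Thus $v_k=2NR_k^N$ satisfies
\[
v_1\le(2N)^{N+1},\qquad v_k\le2N\,2^{v_{k-1}/2}\le2^{v_{k-1}}.
\]
With $\varepsilon_t=\alpha^N/v_k$ we get $\log^*(1/\varepsilon_t)\le N+\log^*N+O_\alpha(1)$. For large $t$ this is at most $\log^*t-2$. Hence $1/\varepsilon_t\le\log_2t$.

\medskip\noindent\textbf{Case (b).} After an affine change of $\varphi$, the cube in Assumption~\ref{as:additive} is $[-1,2]^q$. The set $A$ splits the possible sums of $\varphi$ into two classes, one of which has $\lambda$-measure at least $1/2$. Lemma~\ref{lem:cube} gives $\pi\ge(cN^{-q})^N2^{-2^N}$. For some $\gamma<1$ we eventually have $2^N\le(\log t)^\gamma$, so $\varepsilon_t=t^{-o(1)}$.

\medskip\noindent\textbf{Case (c).} Normalize $\varphi$ as in (b). It suffices to bound $\pi$ below for each fixed $N$. Let
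\[
F=\{0\}\cup\{N!\,1_S/|S|:S\ne\emptyset\}\subset\mathbb Z^N .
\]
Gallai's theorem \cite{grs} gives $G$ such that every two-coloring of $\{0,\dots,G\}^N$ contains a monochromatic set $v+dF$, with $d$ a positive integer.

Let $z,u_1,\dots,u_N$ be independent and uniform on $[0,s]^q$, where $s=1/(1+NG)$. Color a lattice point $v$ according to whether the average $z+\sum_jv_ju_j$ gives a fit in $A$. For some fixed pair $(v,d)$, the set $v+dF$ lies in the box and is monochromatic with probability at least $(G+1)^{-N-1}$.

Put $z'=z+\sum_jv_ju_j$ and $W_i=z'+dN!\,u_i$. These points lie in $[0,1]^q$. The average of the $W_i$ over $S$ corresponds to the lattice point $v+dN!\,1_S/|S|$. The linear map $(z,u)\mapsto(z',W)$ has Jacobian at least $1$. Integrating out $z'$ shows that $W$ has density at most $s^{-q(N+1)}$. Therefore $\pi\ge c^Ns^{q(N+1)}(G+1)^{-N-1}$.

\medskip\noindent\textbf{Case (d).} If the filter ignores $\theta_t$, the common component $\alpha^N\nu^N$ gives the same output from $\theta$ and from $\theta'$. So $\varepsilon_t=\alpha^N$ works. If $\nu$ has an atom $x$, the batch $(x,\dots,x)$ is monochromatic, and $\varepsilon_t=(\alpha\nu\{x\})^N$ works. \qed

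\subsection{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

We begin with a drift estimate, which plays the role of the contraction condition of \cite{han}.

\begin{lemma}[Drift]\label{lem:drift}
Let $n_t$ be positive and nondecreasing, with $n_{t+1}-n_t\le n_0$. Let $d_t\ge0$ be an adapted process with deterministic $d_0$. Suppose that for some $H\ge1$, conditionally on the past at each time $t$:
\begin{enumerate}
\item[(i)] $\E\exp\big(2\sqrt{n_t}(d_{t+1}-d_t)\big)\le H$;
\item[(ii)] $\sqrt{n_t}\,d_{t+1}\le\max\{\sqrt{n_t}\,d_t-2,\,1\}$ with probability at least $1-1/(16H)$.
\end{enumerate}
Then for all $t$ and all $y>0$,
\[
\PP\big(d_t>d_0+y/\sqrt{n_t}\big)\le\psi(y):=\sum_{j\ge0}e^{2-y/\sqrt{1+j}}\,2^{-\sqrt j},
\]
and $\psi(y)\to0$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Let $\zeta_t=-2$ on the event in (ii), and $\zeta_t=\sqrt{n_t}(d_{t+1}-d_t)$ otherwise. By Cauchy--Schwarz, the conditional mean of $e^{\zeta_t}$ is at most $e^{-2}+1/4<1/2$. Also $d_{t+1}\le\max\{d_t+\zeta_t/\sqrt{n_t},\,1/\sqrt{n_t}\}$. Iterating, and using $n_s\le2n_{s-1}$, gives
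\[
d_t\le d_0+\max_{0\le s\le t}\Big(\frac2{\sqrt{n_s}}+\sum_{u=s}^{t-1}\frac{\zeta_u}{\sqrt{n_u}}\Big).
\]
For $u\ge s$ we have $n_s\le n_u\le n_s(1+u-s)$. Conditional Jensen therefore yields
\[
\E\exp\Big(\sum_{u=s}^{t-1}\sqrt{n_s/n_u}\,\zeta_u\Big)\le2^{-\sum_{i=1}^{t-s}i^{-1/2}}\le2^{-\sqrt{t-s}}.
\]
By Markov's inequality, the term with index $s=t-j$ in the maximum exceeds $y/\sqrt{n_t}$ with probability at most $e^{2-y/\sqrt{1+j}}2^{-\sqrt j}$. Sum over $j$. The limit of $\psi$ follows by dominated convergence.
\end{proof}

\begin{lemma}[Resolution]\label{lem:res}
Fix a learner, the sizes, a compact set $\Theta_0$ and $\eta>0$. For each generation, fix finitely many functions of the batch, with values in a Euclidean space, that are almost surely distinct under every $\PP_\theta$. There are resolutions $s_t>0$ such that, for every filter and every $\theta_0\in\Theta_0$, the probability that two of these values ever collide is at most $\eta$.
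\end{lemma}

\begin{proof}
Choose positive $\eta_t$ with sum $\eta$, and put $\cC_0=\Theta_0$. Given a compact set $\cC_t$, we seek a compact set $\cC_{t+1}$ and $s_t>0$ with the following property. For each $\theta\in\cC_t$, with probability at least $1-\eta_t$, all subset fits lie in $\cC_{t+1}$ and the given values are pairwise more than $s_t$ apart in the maximum norm.

For finitely many $\theta$ this can be achieved with $\eta_t/2$ in place of $\eta_t$. The laws $\PP_\theta^{N_t}$, $\theta\in\cC_t$, have a finite $\eta_t/2$-net in total variation. So it can be achieved for all $\theta\in\cC_t$. Induction and a union bound finish the proof.
\end{proof}

\noindent\textbf{A filter with a reference.} Choose a finite $\delta/4$-net of $\Theta_0$, indexed by $b$ bits. Let $a$ be the net point nearest to $\theta_0$. At generation $t$, draw $m$ independent blocks of $k_t$ samples, and keep the block whose fit is nearest to $a$. Suppose that $k_0$ is large and $0\le k_{t+1}-k_t\le k_0$.

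Apply Lemma~\ref{lem:drift} with $d_t=\rho(\theta_t,a)$ and $n_t=k_t$. Comparison with the first block gives (i), by the first regularity condition. For (ii), let $\theta'$ lie on a geodesic from $\theta_t$ to $a$, at distance $\min\{d_t,3/\sqrt{k_t}\}$ from $\theta_t$. A fit within $1/\sqrt{k_t}$ of $\theta'$ produces the event in (ii). By the second regularity condition, each block gives such a fit with probability at least some $c>0$. Fix $m$ with $(1-c)^m\le1/(16H)$.

Take $y$ with $\psi(y)\le\eta/2$, and require $y/\sqrt{k_0}\le\delta/2$. Then $d_t\le3\delta/4$ with probability at least $1-\eta/2$. So this filter is $(\delta,\eta/2)$-stable forever.

\medskip\noindent\textbf{Part (a).} Take $k_t=\lceil A+\log_2\log(t+3)\rceil$ with $A$ large. Theorem~\ref{thm:remove}, proved independently below, applies with error $\eta/2$ and $N_t'=2mk_t$.

\begin{proof}[Proof of Lemma~\ref{lem:cv}]
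Consider a sequence whose adjacent entries differ. Replace each adjacent pair $(u,u')$ by $2j+u^{(j)}$. Here $j$ is the lowest binary position at which $u$ and $u'$ differ, and $u^{(j)}$ is that digit of $u$. Adjacent entries of the new sequence still differ. The number of possible values falls from $Q$ to $2\lceil\log_2Q\rceil$. After $r\le\log^*Q+O(1)$ rounds, at most six values remain.

Put $\ell=r+2$. A window reduces to two values, and we let $\chi$ indicate whether the first is smaller. A sequence of length $\ell+5$ reduces to seven values. These cannot be strictly monotone, so both values of $\chi$ occur.
\end{proof}

\noindent\textbf{Part (b).} Put
\[
k_t=A(1+\log^*(t+1)),\qquad N_t=m(k_t+5b),\qquad Q_t=\lceil8N_t^2(t+1)^2/\eta\rceil .
\]
The window length for $Q_t$ is at most $\log^*(t+1)+\log^*A+O_{m,b,\eta}(1)$. For a large integer $A$ it is therefore at most $k_t/b$ for all $t$.

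Split the candidates into $m$ blocks. In each block write $a$ by the window code of Section~\ref{sec:window}, with $Q_t$ tags. Among the $m$ resulting training sets, keep the one whose fit is nearest to $a$. The next filter recovers the training set from the model and reads $a$. This filter is reference-free.

Since the data are non-atomic, Lemma~\ref{lem:res} lets us make the probability of any collision at most $\eta/4$. Until a collision, we can couple the process with an ideal one in which $a$ is known and the tags are independent, uniform and independent of the data. In the ideal process the deletions do not depend on the data. So the $m$ training sets are independent samples of size $k_t$, and the ideal process has the law of the filter with a reference.

Two ideal tags in a generation ever agree with probability at most $\sum_tN_t^2/Q_t<\eta/4$. Without collisions or equal tags, $a$ is always read correctly and the two processes coincide. This proves stability.

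\medskip\noindent\textbf{The learner $\M^\dagger$.} Partition $\Theta$ into countably many half-open dyadic cubes of $\rho$-diameter at most $2^{-k}$. Fix a Borel injection $\iota$ from training sets of size $k$ into $[0,1)^p$. Let $\M^\dagger(x)$ be the point with relative position $\iota(x)$ in the cube that contains $\M(x)$. This learner is memorizing, since a Borel injection has a Borel inverse on its image. It inherits both regularity conditions because $\sqrt k\,2^{-k}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Constants in this proof may depend on $p$ and $\eta$, but not on $\delta$, $t$ or $T$.

For even $N$, identify the subsets of size $N/2$ with the sign vectors $\sigma\in\{\pm1\}^N$ that sum to zero. There are $M_N=\binom N{N/2}\ge2^N/(N+1)$ of them. For independent $Z_i\sim\mathcal N(0,I_p)$ put
\[
G=N^{-1/2}\sum_iZ_i,\qquad V_\sigma=N^{-1/2}\sum_i\sigma_iZ_i .
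\]
These vectors are standard normal, and $G$ is independent of the family $(V_\sigma)$.

\begin{lemma}\label{lem:subset}
Mark each $\sigma$ with probability $\kappa$, independently of the other marks and of the $Z_i$. If $\|u\|\le R$ and $0<r\le1$, then
\[
\PP\big(\text{no marked $\sigma$ has }\|V_\sigma-u\|\le r\big)\le\frac{C_R}{M_N\kappa r^p}+\beta_R(N).
\]
Here $C_R$ and $\beta_R$ depend only on $R$ and $p$, and $\beta_R(N)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $W$ count the marked $\sigma$ with $\|V_\sigma-u\|\le r$. Then $\E W\ge c_RM_N\kappa r^p$. The pairs with $\sigma'=\pm\sigma$ contribute at most $2\E W$ to $\E W^2$.

For any other pair, the correlation $\gamma=\sigma\cdot\sigma'/N$ satisfies $1-\gamma^2\ge4/N$. At points $v,v'$ of the ball, the joint density of $(V_\sigma,V_{\sigma'})$ divided by the product of its marginals is
\[
(1-\gamma^2)^{-p/2}\exp\frac{2\gamma\,v\cdot v'-\gamma^2(\|v\|^2+\|v'\|^2)}{2(1-\gamma^2)}
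\le(1-\gamma^2)^{-p/2}e^{|\gamma|(R+1)^2}.
\]
The right side is $1+o(1)$ when $|\gamma|\le N^{-1/4}$, and it is always $O_R(N^{p/2})$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the fraction of pairs with $|\gamma|>N^{-1/4}$ is at most $2e^{-\sqrt N/4}$. Hence $\E W^2\le2\E W+(1+o(1))(\E W)^2$. Chebyshev's inequality completes the proof.
\end{proof}

\noindent\textbf{Part (a).} Use the filter of Section~\ref{sec:anchored} with
\begin{equation}\label{eq:schedule}
N_t=2\big\lceil(L_t+\log_2L_t+A)/2\big\rceil,
\end{equation}
where $A$ is a large constant. Then $N_t\ge A$ and $0\le N_{t+1}-N_t\le2$. Since $N_t+1\le(A+5)L_t$,
\begin{equation}\label{eq:many}
M_{N_t}\ge\Lambda\,\delta^{-p}\log(t+3),\qquad\Lambda=2^A/(A+5).
\end{equation}
Let $a$ be the anchor nearest to $\theta^*$, so that $\|a-\theta^*\|\le\delta/4$.

\emph{Step 1: the anchor is preserved.} The first coordinates of two different subset means differ by a centered Gaussian with standard deviation at least $2\sqrt2/N_t$. So they share a cell of side $s$ with probability at most $sN_t$. Give $h_{t+1}$ the resolution
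\[
s_t=\frac{\eta\,4^{-N_t}}{8N_t(t+1)^2}.
\]
The probability that a collision ever occurs is then less than $\eta/4$.

Define an ideal process in which $a$ is known, and each subset receives its own independent label, independently of the data. Let $\sigma_0$ be the first subset labeled $a$, or the first subset if there is none. The ideal filter takes the mean nearest to $a$ among the admissible subsets and $\sigma_0$.

The hash $h_{t+1}$ is independent of the past and of the current batch. So the two processes can be coupled to agree until there is a collision or a generation with no subset labeled $a$. By \eqref{eq:many}, the latter has probability at most
\[
\sum_t\exp\big(-M_{N_t}/(2K)\big)\le\sum_t(t+3)^{-c\Lambda}\le\eta/4
\]
when $A$ is large. It remains to show that the ideal process is $(\delta,\eta/2)$-stable. For this we use only the bounds on $N_t$ and its increments, together with $M_{N_t}\ge\Lambda\delta^{-p}$. These also hold for the constant schedule $N_0$, which justifies Remark~\ref{rem:ref}.

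\emph{Step 2: drift.} Put $d_t=\|\theta_t-a\|$ and $e=\sqrt{N_t}(\theta_t-a)$. Writing $X_i=\theta_t+Z_i$ gives
\[
\sqrt{N_t}(Y_\sigma-a)=e+G+V_\sigma .
\]
Since $\sigma_0$ is independent of the batch, $G+V_{\sigma_0}\sim\mathcal N(0,2I_p)$. This gives condition (i) of Lemma~\ref{lem:drift}, with $n_t=N_t$ and $H=H(p)$.

Choose $R$ with $\PP(\|G\|>R)\le1/(32H)$, and condition on a value of $G$ with $\|G\|\le R$. Let $u$ point opposite to $e+G$ and have length $\min\{\|e+G\|,R+3\}$. If $\|V_\sigma-u\|\le1$, then $\|e+G+V_\sigma\|\le\max\{\|e\|-2,1\}$. Apply Lemma~\ref{lem:subset} with $r=1$ to the subsets labeled $a$, so that $\kappa=1/(2K)$. We have $M_{N_t}\kappa\ge c\Lambda$. For large $A$, such a subset therefore exists with probability at least $1-1/(32H)$. This gives condition (ii).

Fix $y$ with $\psi(y)\le\eta/4$. Lemma~\ref{lem:drift} now shows that, for every $t$,
\begin{equation}\label{eq:tight}
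\PP\big(d_t>\delta/4+y/\sqrt{N_t}\big)\le\eta/4 .
\end{equation}

\emph{Step 3: accuracy.} Fix $t\ge1$. If $\delta\sqrt{N_t}\ge2y$, then \eqref{eq:tight} already gives $\|\theta_t-\theta^*\|\le\delta$ with probability at least $1-\eta/4$.

Otherwise, apply \eqref{eq:tight} at time $t-1$. With probability at least $1-\eta/4$, the vector $e$ of that generation has $\|e\|\le2y$. Choose $R'$ with $\PP(\|G\|>R')\le\eta/8$. Given $e$ and $G$, apply Lemma~\ref{lem:subset} to the blank subsets, with
\[
u=-(e+G),\qquad R=2y+R',\qquad r=\delta/10,\qquad\kappa=1/2 .
\]
Since $M_{N_{t-1}}\kappa r^p\ge c\Lambda$, its failure probability is at most $\eta/8$ for large $A$. On success, some blank subset has its mean within $\delta/10$ of $a$. The anchors are $\delta/4$-separated, so this subset is admissible. Hence $d_t\le\delta/10$ with probability at least $1-\eta/2$. This proves (a).

\medskip\noindent\textbf{Part (b).} Let $N=\max_{t\le T}N_t$. Now let $\theta_1^*,\dots,\theta_K^*$ be the points of $3\delta\mathbb Z^p\cap[0,1]^p$, so that $K\ge\max\{4,(3\delta)^{-p}\}$. Let $D_j$ be their closed $\delta$-balls, which are disjoint. We use the notation $Q_t$ and $\mu_{t,j}$ of Appendix~\ref{app:collapse}.

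\emph{Step 1: one generation.} Given $\omega$, the sets of sample means that the learner maps into the different $D_j$ are disjoint. The supremum of the $\mathcal N(\theta,I_p/k_0)$ densities over $\theta\in[0,1]^p$ has integral $(1+\sqrt{k_0/(2\pi)})^p$. A union bound over the subsets at generation $0$ gives
\begin{equation}\label{eq:floor}
(1-\eta)K\le\E\sum_j\mu_{1,j}(D_j)\le2^N(1+\sqrt N)^p .
\end{equation}

\emph{Step 2: many generations.} Fix $\omega$ and $1\le t\le T$. Let $f_j$ be the density of $\mu_{t,j}$ with respect to $\mu=\sum_j\mu_{t,j}$. Define
\[
\Phi_t=\int\max_jf_j\,d\mu=\max_{(B_j)}\sum_j\mu_{t,j}(B_j)\in[0,K],
\]
where the second maximum runs over Borel partitions of $\Theta$. Let $(B_j)$ be a partition that attains $\Phi_{t+1}$.

Let $A_j$ be the set of sums of training points that the learner maps into $B_j$. These sets are disjoint. With $\lambda$ as in Lemma~\ref{lem:cube} for $N_t$ points, the set $J=\{j:\lambda(A_j)\le2/K\}$ has at least $K/2$ elements. For $\theta\in\bigcup_jD_j$, the density of $\PP_\theta$ is at least some $c\in(0,1)$ on $[-1,2]^p$. Apply Lemma~\ref{lem:cube} to $A_j^c$, and use $1-2/K\ge e^{-4/K}$. For $j\in J$ and $\theta\in D_j$ this gives
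\[
Q_t(\theta,B_j^c)\ge\varepsilon:=(cN^{-p})^N\exp(-4\cdot2^N/K).
\]

The difference $\Phi_t-\Phi_{t+1}$ is the $\mu$-integral of the nonnegative function
\[
\max_if_i(\theta)-\sum_if_i(\theta)Q_t(\theta,B_i).
\]
On $D_j$ with $j\in J$, this function is at least $\varepsilon(f_j-\sum_{i\ne j}f_i)$. This is trivial where the bracket is negative. Elsewhere $f_j$ is the maximum, and the function equals $\sum_{i\ne j}(f_j-f_i)Q_t(\theta,B_i)$, which gives the bound. Therefore
\[
\Phi_t-\Phi_{t+1}\ge\varepsilon\sum_{j\in J}\Big(\mu_{t,j}(D_j)-\sum_{i\ne j}\mu_{t,i}(D_j)\Big)
\ge\varepsilon\Big(\frac K2-2\sum_i\mu_{t,i}(D_i^c)\Big).
\]
Sum over $t\le T$, average over $\omega$, and use stability. We obtain $K\ge T\varepsilon K(1/2-2\eta)$. Since $\eta<1/4$, taking logarithms gives
\[
\log(T+3)\le CN^2+4\cdot2^N/K .
\]
Multiply by $\delta^{-p}\le3^pK$ and use \eqref{eq:floor}:
\[
2^{L_T}\le C\big(KN^2+2^N\big)\le C'N^{2+p/2}\,2^N .
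\]
If $N\le L_T$, taking logarithms proves (b). If $N>L_T$, there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:remove}}

Use the filter of Section~\ref{sec:menu}. Drop the index $t$ from the sizes, and write $b=b_{t+1}$.

The original filter can output $S$ only if the random $N$-subset contains $S$. Hence
\[
w(S)\le\prod_{i=0}^{k-1}\frac{N-i}{N'-i}\le(N/N')^k\le1/m .
\]
No half-open arc of this length contains two of the points $U+j/m$. So the sets $S_1,\dots,S_m$ are distinct.

Each point $U+j/m$ is uniform on the circle, so each $S_j$ has law $w$. A uniformly random $N$-subset of the batch is itself an independent sample of size $N$ from $\PP_{\theta_t}$. Thus, for each fixed $j$, the pair $(\M(X_{S_j}),a'_j)$ has exactly the transition law of the original process from $(\theta_t,a_t)$.

Define an ideal process that keeps its memory and builds the same menu. It marks each menu item independently with probability $2^{-b}$. It takes the first marked item, or the first item if none is marked. The chosen index is independent of the menu. So the ideal process has exactly the law of the original one.

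Since the learner is tie-free, Lemma~\ref{lem:res} applies to the fits of all $k$-subsets. Choose the resolutions so that a collision ever occurs with probability at most $\eta/2$. Condition on the past and on a menu with no collision. The hashes of the $m$ fits are then independent and uniform. So the events $h_{t+1}(\M(X_{S_j}))=a'_j$ are independent with probability $2^{-b}$ each, and we may use them as the marks.

Whenever a marked item is chosen, the next filter reads the correct memory. The two processes therefore agree forever, unless there is a collision or a menu with no mark. The latter has probability at most
\[
\sum_t\exp\big(-m_t2^{-b_{t+1}}\big)\le\sum_t\frac{\eta}{4(t+1)^2}<\frac\eta2 .
\]
The coupling fails with probability at most $\eta$, which proves the theorem. \qed

\end{document}
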